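# The Limits of Adaptive Averaging in Accelerated Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much accelerated descent can gain from the choice of its averaging weights. We consider the discrete-time method of Krichene, Bayen and Bartlett in the unconstrained Euclidean setting, keep its step-size parameters fixed, and allow arbitrary weights in $[0,1]$. On quadratics with condition number $\kappa\ge2$ and unrestricted dimension, we show that the best weights reduce the error by a small factor $\epsilon$ in
$$\Theta\big(\min\{\sqrt\kappa\,\log^{3/2}(1/\epsilon),\ \kappa\log(1/\epsilon)\}\big)$$
iterations in the worst case. The lower bound holds even if the weights are chosen with full knowledge of the objective. The upper bound is attained by an explicit schedule that uses $\kappa$ and the horizon. Thus no averaging rule matches the $O(\sqrt\kappa\log(1/\epsilon))$ complexity of restarting.

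We also give stronger lower bounds for restricted rules. Keeping all intermediate errors polynomial in $\kappa$ requires at least $\min\{\kappa,\sqrt\kappa\,e^{c\sqrt{\log(1/\epsilon)}}\}$ iterations. The original adaptive averaging heuristic requires $\Omega(\kappa\log(1/\epsilon))$ iterations once $\epsilon$ is below a fixed power of $1/\kappa$.

## 1 Introduction

We consider the minimization of a $\mu$-strongly convex function $f$ with $L$-Lipschitz gradient, and write $\kappa=L/\mu$. Krichene, Bayen and Bartlett [6, 7] describe acceleration through a dual variable, which sums gradients at a linearly growing rate, and a primal variable, which averages the dual trajectory. With no constraints, and with Euclidean mirror map and regularizer, their method is
$$
\begin{cases}
z^{(k+1)}=z^{(k)}-\beta ks\,\nabla f(x^{(k)})\\
\tilde x^{(k+1)}=x^{(k)}-\gamma s\,\nabla f(x^{(k)})\\
x^{(k+1)}=\lambda_{k+1}z^{(k+1)}+(1-\lambda_{k+1})\tilde x^{(k+1)},
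\end{cases}
\qquad x^{(0)}=z^{(0)}=x_0. \tag{1}
$$
In [7] they adapt the weights $\lambda_k$ to the observed progress, with an $O(1/k^2)$ guarantee for convex functions. In their experiments, this heuristic outperforms adaptive restarting [10, 12] on a small strongly convex quadratic. They leave open whether faster rates can be proved under strong convexity.

The benchmark for this question is restarting every $O(\sqrt\kappa)$ iterations, which turns the $O(1/k^2)$ guarantee into a relative error of order $\exp(-cN/\sqrt\kappa)$ after $N$ iterations. Can some rule for the weights do as well, while the dual variable is left to run?

Several earlier results bear on this question. Without restarts, Nesterov's ODE decays only polynomially on quadratics [12], although the discrete method does benefit from strong convexity [2, 3]. These results concern prescribed weights. Arjevani and Shamir [1] rule out accelerated linear rates for all methods whose coefficients are scheduled from $L$ alone, which excludes both adaptivity and knowledge of $\mu$. Closest in spirit is the work of Kuruzov, Dorofeev and Gasnikov [8]. They show that subspace minimization methods such as SESOP are not uniformly accelerated when their gradient aggregates have subexponential weights. There the iterates are selected by minimization, whereas the weights in (1) may be arbitrary. For arbitrary weights on quadratics, the best lower bound we know of is the classical $\exp(-CN/\sqrt\kappa)$ (see [9]), which leaves the question open.

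We show that the answer is negative, and that the optimal rate of (1) on quadratics is
$$\exp\Big(-\Theta\big((N^2/\kappa)^{1/3}+N/\kappa\big)\Big),$$
up to a constant prefactor. The exponent $1/3$ reflects a tradeoff. Large weights damp the slow eigendirections, but they destabilize the fast ones, because the dual step keeps growing. The gradient steps must then repair the damage.

In Section 2, we construct a quadratic that is hard for all weights simultaneously. In Section 3, we prove an inequality that limits what each weight can contribute. Our use of residual polynomials is classical [9]. The auxiliary recursion in that section is a Stieltjes string [4], and averaging its logarithm against harmonic measure is an idea from spectral sum rules [5]. In Section 4, we derive the lower bounds. In Section 5, we construct weights that attain the optimal rate.

## 2 Accelerated descent with arbitrary averaging weights

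We fix
$$\sigma=\beta/\gamma\in(0,1],\qquad q=\gamma sL\in(0,1/2].$$
These ranges contain all the parameters allowed by the convergence theorem of [7]. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\sigma$ and $q$. We assume $\kappa\ge2$ and set $\delta=q/\kappa$. Let $\mathcal Q_\kappa$ be the class of quadratics, in any dimension, whose Hessian has spectrum in $[\mu,L]$. The relative error is
$$\mathcal E_n=\frac{f(x^{(n)})-f^\star}{f(x_0)-f^\star}.$$
On $\mathcal Q_\kappa$, the relative error of $\tilde x^{(n+1)}$ lies in $[\mathcal E_n/4,\mathcal E_n]$, so the choice of output is immaterial.

Put the minimizer at the origin, and consider an eigendirection of $\gamma s\nabla^2f$ with eigenvalue $\theta\in[\delta,q]$. Write $v=z-x$, $\zeta=-\theta$ and $\eta_k=\sigma k-1$. Step $k$ of (1) multiplies $(x,v)^T$ by $A_{k+1}GS_k$, where
$$
S_k=\begin{pmatrix}1&0\\ \eta_k\zeta&1\end{pmatrix},\qquad
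G=\begin{pmatrix}1+\zeta&0\\0&1\end{pmatrix},\qquad
A_k=\begin{pmatrix}1&\lambda_k\\0&1-\lambda_k\end{pmatrix}.
$$
Starting from $(1,0)^T$, the first coordinate after $n$ steps is a polynomial $P_n(\zeta)$ of degree at most $n$, with $P_n(0)=1$.

**The hard instance.** Let $m$ be the probability measure on $[\delta,q]$ with density proportional to $\theta^{-3/2}$. This density is at least $\frac12\sqrt\delta\,\theta^{-3/2}$. Let $(\theta_j,m_j)_{j=0}^N$ be the nodes and weights of its Gauss quadrature, which is exact up to degree $2N+1$. Define
$$f_N(x)=\frac1{2\gamma s}\sum_{j=0}^N\theta_jx_j^2,\qquad (x_0)_j=\sqrt{m_j/\theta_j}.$$
Then $f_N\in\mathcal Q_\kappa$, and for every choice of weights and every $n\le N$,
$$\mathcal E_n=\int P_n(-\theta)^2\,dm(\theta). \tag{2}$$
Any adaptive rule produces some sequence of weights on this instance. It therefore suffices to bound (2) from below for all sequences. In Sections 3 and 4, $\mathcal E_n$ denotes the integral (2).

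Expanding $P_n(-\theta)$ in the Legendre polynomials of $[q/2,q]$, where $m$ has density at least $\sqrt\delta/2$, gives the crude bound
$$P_n(-\theta)^2\le\delta^{-1/2}\,\mathcal E_n\,e^{Cn(1+\theta)}\qquad(\theta\ge0,\ n\ge1). \tag{3}$$

## 3 Spectral representation and a logarithmic inequality

We bound a logarithmic average of $P_n$ in three steps. We remove the matrices $G$, then remove the large weights one at a time, and finally treat the remaining weights by a determinant identity.

**The auxiliary recursion.** Write points of $\Omega=\mathbb C\setminus(-\infty,0]$ as $\zeta=e^{t+iy}$ with $|y|<\pi$, and put $c_y=\cos(y/2)$. Let $\mathcal B$ be the class of nonzero functions
$$\phi(\zeta)=p_0+p_1\zeta+\sum_{j\ge2}\frac{p_j\zeta}{\zeta+s_j},\qquad p_j\ge0,\ s_j>0,$$
with a finite sum. Equivalently, these are the rational functions that are finite and positive on $(0,\infty)$ and have nonnegative imaginary part in the upper half-plane [11, Theorem 6.2].

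By the second description, $\mathcal B$ is closed under sums, positive multiples and $(\phi,\tilde\phi)\mapsto\phi\tilde\phi/(\phi+\tilde\phi)$. In particular it is preserved by
$$T_\lambda(\phi)=\frac{(1-\lambda)\phi}{1+\lambda\phi},\qquad 0\le\lambda<1.$$
By the first description, $\phi$ is nondecreasing and $\phi(\zeta)/\zeta$ is nonincreasing on $(0,\infty)$. Also $\arg\phi(\zeta)$ lies between $0$ and $y$, and
$$|\phi(\zeta)|\le\phi(|\zeta|)/c_y, \tag{4}$$
because $|\zeta+s_j|\ge c_y(|\zeta|+s_j)$.

Let $k_0=\lceil2/\sigma\rceil$, so that $\eta_k\ge\sigma k/2\ge1$ for $k\ge k_0$. Fix $n>k_0$ and weights in $[0,1)$ with $\lambda_n>0$. Define
$$\varphi_{k_0}=S_{k_0}(1,0)^T,\qquad \varphi_k=S_kA_k\varphi_{k-1},\qquad Q=(1,0)A_n\varphi_{n-1}.$$
For $k_0\le k<n$, write $\varphi_k=\xi_k(1,a_k)^T$. The row vector $(1,0)A_nS_{n-1}\cdots A_{k+1}$, which maps $\varphi_k$ to $Q$, is a multiple of $(1+b_k,1)$. Direct multiplication gives
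$$a_{k_0}=\eta_{k_0}\zeta,\qquad a_k=\eta_k\zeta+T_{\lambda_k}(a_{k-1}),$$
$$b_{n-1}=(1-\lambda_n)/\lambda_n,\qquad b_{k-1}=T_{\lambda_k}(b_k+\eta_k\zeta).$$
Hence $a_k,b_k\in\mathcal B$, and the polynomial $Q=\prod_{k=k_0+1}^n(1+\lambda_ka_{k-1})$ has no zeros in $\Omega$.

**The averaging measure.** The harmonic measure of $\Omega$ at $r>0$ is
$$d\omega_r(\theta)=\frac{\sqrt r\,d\theta}{\pi\sqrt\theta\,(\theta+r)},\qquad\theta>0.$$
It satisfies $\int\log|F(-\theta)|\,d\omega_r=\log|F(r)|$ for every polynomial $F$ without zeros in $\Omega$.

Let $R\ge1/q$ be a large constant, to be fixed below. For $R\delta\le r\le1$ and $0<\tau\le1/100$, put $r'=r/\tau^2$ and
$$\nu_0=\omega_r+\tau(\omega_{r'}-\omega_{4r'}).$$
Its density in the variable $t=\log\theta$ is
$$g_0(t)=\frac{\sqrt{r\theta}}{\pi(\theta+4r')}\left(\frac{4r'-r}{\theta+r}+\frac{3r'}{\theta+r'}\right).$$
Thus $\nu_0$ is a probability measure, and
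$$\nu_0\le2\omega_r,\qquad\int\theta\,d\nu_0=\frac{3r}\tau-r,\qquad|g_0^{(j)}|\le Cg_0\quad(j\le3). \tag{5}$$

We must discard $[0,\delta]$, where the instance has no spectrum. Fix a nondecreasing $C^3$ function $\chi$ that equals $0$ for $t\le0$, equals $t^4$ for small $t>0$, and equals $1$ for $t\ge1$. Let $\nu$ have density $g(t)=\chi(t-\log\delta)g_0(t)$. For $R$ large, its mass $|\nu|$ lies in $[1/2,1]$.

By (5), $g''\ge(\chi''-C\chi'-C\chi)g_0$. Just to the right of zero we have $\chi''\ge C\chi'$, and further to the right $\chi$ is bounded below. Hence there is a constant $D>0$ with
$$0\le g''+D^2g\le Cg_0. \tag{6}$$
For a polynomial $F$, write $\langle F\rangle=\int\log|F(-\theta)|\,d\nu(\theta)$.

**Lemma 1.** *If all weights lie in $(0,1)$, then $\langle P_n\rangle\ge\langle Q\rangle-C(1+nr/\tau)$.*

*Proof.* The function $u(t,y)=\log|P_n/Q|(e^{t+iy})$ is subharmonic for $|y|<\pi$ and even in $y$. We first show that
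$$u(t,0)\ge0,\qquad u(t,y)\le C(1+ne^t)/c_y. \tag{7}$$

For $\zeta>0$, the iteration has nonnegative coefficients in the coordinates $(x,z)$, and both coordinates are at least $1$ at time $k_0$. Resetting them to $1$ can only decrease $P_n$. From that time on, all matrices are nonnegative in the coordinates $(x,v)$, and $G$ dominates the identity entrywise. Therefore $P_n\ge Q>0$.

For the upper bound, fix $\zeta\in\Omega$ and let $J(x,v)=\operatorname{Re}(e^{-iy/2}v\bar x)$. For $U=(x,v)^T$,
$$J(S_kU)=J(U)+\eta_k|\zeta|c_y|x|^2,\qquad J(A_kU)=(1-\lambda_k)\big(J(U)+\lambda_kc_y|v|^2\big).$$
Let $\psi_k$ be a nonzero solution of $\psi_k=S_kA_k\psi_{k-1}$ with $(1,0)A_n\psi_{n-1}=0$. It is a multiple of $(1,-1-b_k)^T$, so $J(\psi_k)<0<J(\varphi_k)$. By the two identities above, $\varrho_k=(-J(\psi_k)/J(\varphi_k))^{1/2}$ is nonincreasing in $k$. Consequently $S_kA_k$ is nonexpansive from $\|\cdot\|_{k-1}$ to $\|\cdot\|_k$, where
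$$\|w_1\varphi_k+w_2\psi_k\|_k=|w_1|+\varrho_k|w_2|.$$

To bound $G$ in this norm, put $a=a_k$ and $p=1+b_k$. Let
$$a'=\operatorname{Re}(e^{-iy/2}a)\ge c_y|a|,\qquad p'=\operatorname{Re}(e^{-iy/2}p)\ge c_y|p|,\qquad d=\sqrt{p'/a'}.$$
Solving for $w_1,w_2$ gives
$$\|(x,v)^T\|_k=\frac{|px+v|+d\,|ax-v|}{|\xi_k|\,|a+p|},\qquad\text{where } |a+p|\ge a'(1+d^2).$$
It follows that
$$|x|\le|\xi_k|\max(1,1/d)\,\|(x,v)^T\|_k,\qquad\|(1,0)^T\|_k\le\frac{d^2+d}{c_y|\xi_k|(1+d^2)}.$$
Since $GU=U+\zeta x\,(1,0)^T$, the operator norm of $G$ is at most $1+2|\zeta|/c_y$.

At $k=k_0$, the same formula gives $\|(0,1)^T\|_{k_0}\le2/a'\le2/(c_y|\zeta|)$. The true state $(x,v)^T$ at time $k_0$ consists of polynomials in $\zeta$ of bounded degree and with bounded coefficients, and $v$ vanishes at $\zeta=0$. Thus $S_{k_0}(x,v)^T=x\varphi_{k_0}+(0,v)^T$ has norm at most $C(1+|\zeta|)^{k_0}/c_y$. Finally, $P_n/Q$ is the coefficient of $\varphi_{n-1}$ in the state to which $A_n$ is applied. Hence
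$$|P_n/Q|\le Cc_y^{-1}(1+|\zeta|)^{k_0}(1+2|\zeta|/c_y)^n,$$
which proves (7).

Now let $I(y)=\int g(t)u(t,y)\,dt$. The function $u$ has finitely many logarithmic singularities and grows at most linearly in $t$, while $g$ and its derivatives decay exponentially. So $I$ is continuous on $[-\pi,\pi]$. By subharmonicity and (5)–(7), in the sense of distributions,
$$I''\ge-\int g''u\,dt=D^2I-\int(g''+D^2g)u\,dt\ge D^2I-\frac{C(1+nr/\tau)}{c_y}.$$
Integrating against $\sinh(D(y_1-|y|))$ over $[-y_1,y_1]$ yields
$$I(y_1)\ge\cosh(Dy_1)I(0)-C(1+nr/\tau)\int_0^{y_1}\frac{\sinh(D(y_1-y))}{c_y}\,dy.$$
The last integral stays bounded as $y_1\uparrow\pi$. Since $I(0)\ge0$ and $I(\pi)=\langle P_n\rangle-\langle Q\rangle$, the lemma follows. $\square$

The next lemma shows that one weight, however large, can lower $\langle Q\rangle$ by at most $3\tau$. Define $\alpha_k=\lambda_k\eta_{k-1}$.

**Lemma 2.** *Let $k_0<k<n$, and let $Q^0$ be obtained from $Q$ by setting $\lambda_k=0$. If $R$ is large enough, then $\langle Q\rangle-\langle Q^0\rangle\ge-3\tau$. If in addition $\alpha_k\ge1/r$, then $\langle Q\rangle-\langle Q^0\rangle\ge1/10$.*

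*Proof.* Put $a=a_{k-1}$ and $b=b_k+\eta_k\zeta$. Up to a factor independent of $\lambda_k$, the polynomial $Q$ equals $(1+b,1)A_k(1,a)^T=1+a+b+\lambda_kab$. Therefore $Q/Q^0=e^h$ on $\Omega$, where
$$h=\int_0^{\lambda_k}\frac{ab\,d\lambda}{1+a+b+\lambda ab}=\int_0^{\lambda_k}\frac{T_\lambda(a)\,b}{T_\lambda(a)+b}\cdot\frac{T_\lambda(a)+b}{1+T_\lambda(a)+b}\,\frac{d\lambda}{1-\lambda}.$$
Both factors in the last integrand belong to $\mathcal B$. Hence $h$ is nonnegative and nondecreasing on $(0,\infty)$, and (4) gives $|h(\zeta)|\le h(|\zeta|)/c_y^2$.

Next, $e^h=1+\lambda_kab/(1+a+b)$ grows by a factor of at most $16$ between $r'$ and $4r'$. Thus
$$\int\log|Q/Q^0|(-\theta)\,d\nu_0=h(r)-\tau\big(h(4r')-h(r')\big)\ge h(r)-3\tau.$$

It remains to pass from $\nu_0$ to $\nu$. Let $H(y)=\int(g_0-g)(t)\,h(e^{t+iy})\,dt$. The function $g_0-g$ is supported where $e^t\le e\delta\le r$. Together with its first three derivatives, it is bounded by $C\sqrt{e^t/r}$. Since $h$ is holomorphic, integration by parts moves derivatives in $y$ onto $g_0-g$, and gives
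$$|H^{(j)}(y)|\le C\sqrt{\delta/r}\;h(r)/c_y^2\qquad(j\le3).$$
Expand $H$ to second order at $y=0$, with integral remainder. Because $(\pi-y)^2/c_y^2$ is bounded on $[0,\pi)$, we obtain $|H(y)|\le CR^{-1/2}h(r)$ throughout that interval. Fix $R$ so that this is at most $h(r)/2$. Taking real parts and letting $y\uparrow\pi$ gives
$$\langle Q\rangle-\langle Q^0\rangle\ge\tfrac12h(r)-3\tau.$$

This proves the first claim. If $\alpha_k\ge1/r$, then $a(r),b(r)\ge1/\lambda_k\ge1$, so $h(r)\ge\log(4/3)$. The second claim follows from $\frac12\log\frac43-\frac3{100}>\frac1{10}$. $\square$

**Lemma 3.** *We have $\langle Q\rangle\ge\frac12\sum_{k_0<k<n}\log(1-\lambda_k)-C\log(2+n^2r)$.*

*Proof.* Run the auxiliary recursion from $\hat\varphi_{k_0}=\varphi_{k_0}+(0,1)^T$, and mark the resulting quantities with hats. Then $\hat a_k\in\mathcal B$. Define
$$\phi_1=\frac1{1+a_{k_0}+b_{k_0}},\qquad\phi_2=\frac{\hat a_{n-1}}{1+\lambda_n\hat a_{n-1}},\qquad\phi_3=\frac{a_{n-1}}{1+\lambda_na_{n-1}}.$$
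We have $\hat Q/Q=1+\phi_1$, and therefore
$$\prod_{k_0<k<n}(1-\lambda_k)=\det(\varphi_{n-1},\hat\varphi_{n-1})=Q^2(1+\phi_1)(\phi_2-\phi_3).$$
The right side has modulus at most $|Q|^2\prod_i(1+|\phi_i|)$.

Each $\phi_i$ maps $\Omega$ into $\Omega$, and $0<\phi_i(r)\le1+n^2r$. The function $2\log|1+\sqrt{\phi_i}|$ is nonnegative and harmonic on $\Omega$, and it dominates $\log(1+|\phi_i|)$. A nonnegative harmonic function dominates the Poisson integral of its boundary values, so
$$\int\log(1+|\phi_i(-\theta)|)\,d\omega_r\le2\log\big(1+\sqrt{\phi_i(r)}\big)\le C\log(2+n^2r).$$
The lemma now follows from $\nu\le2\omega_r$ and $|\nu|\le1$. $\square$

We can now combine the three steps. Let $\mathcal N_n(M)$ be the number of indices $k_0<k<n$ with $\alpha_k\ge M$.

**Theorem 1.** *Let $n>k_0$, $R\delta\le r\le1$ and $0<\tau\le1/100$. For all weights in $(0,1)$,*
$$
\frac{|\nu|}2\log\frac1{\mathcal E_n}+\frac{\mathcal N_n(1/r)}{10}
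\le3\sum_{\substack{k_0<k<n\\ \alpha_k<1/r}}\min(\lambda_k,\tau)+C\Big(\frac{nr}\tau+\log(2+n^2r)+\log\frac r\delta\Big). \tag{8}
$$

*Proof.* Apply Lemma 1. Then use Lemma 2 to set to zero, one at a time, each weight with $k_0<k<n$ for which $\alpha_k\ge1/r$ or $\lambda_k>\tau$. Apply Lemma 3 to the remaining weights, for which $\frac12\log(1-\lambda_k)\ge-\lambda_k$. With the same range of summation as in (8), this gives
$$\langle P_n\rangle\ge\frac{\mathcal N_n(1/r)}{10}-3\sum\min(\lambda_k,\tau)-C\Big(\frac{nr}\tau+\log(2+n^2r)\Big).$$

For an upper bound, let $X(\theta)=P_n(-\theta)^2/\mathcal E_n$. On $[\delta,q]$ we have $\nu\le2\sqrt{r/\delta}\,m$, so Jensen's inequality gives
$$\int_\delta^q\log^+X\,d\nu\le\log\big(1+2\sqrt{r/\delta}\big).$$
On $(q,\infty)$, which has $\nu$-mass at most $C\sqrt r$, the bounds (3) and (5) give
$$\int_q^\infty\log^+X\,d\nu\le C\sqrt r\log\frac1\delta+\frac{Cnr}\tau\le C\Big(1+\log\frac r\delta+\frac{nr}\tau\Big).$$
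Since $2\langle P_n\rangle=|\nu|\log\mathcal E_n+\int\log X\,d\nu$, we obtain (8). $\square$

## 4 Lower bounds for adaptive averaging

Inequality (8) has two uses. At large $r$, it shows that large weights are rare. At small $r$, it shows that rare large weights cannot make much progress.

**Theorem 2.** *Let $N\ge1$ and $\kappa\ge2$. On the instance $(f_N,x_0)$, every choice of $\lambda_1,\dots,\lambda_N\in[0,1]$ satisfies*
$$\log\frac1{\mathcal E_N}\le C\Big(1+\Big(\frac{N^2}\kappa\Big)^{1/3}+\frac N\kappa\Big).$$

*Proof.* We begin with some reductions. Bound (3) at $\theta=0$ proves the claim for bounded $\kappa$. So we may assume that $r_0:=R\delta\le1$ and $\sqrt\kappa>k_0$. Appending zero weights multiplies $P_N(-\theta)$ by a power of $1-\theta$ and decreases (2), so we may assume $N\ge\sqrt\kappa$. By continuity, we may take the weights in $(0,1)$. We may also assume $\mathcal E_N\le1$.

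Let $M_0=\min\{(N^2r_0)^{1/3},1/r_0\}$. Then $M_0\ge1$, and $M_0^4\le(N^2r_0)/r_0$ shows that $M_0\le\sqrt N$. Put
$$Y=\max\Big\{1,\ \sup_{0<M\le M_0}\frac{M\,\mathcal N_N(M)}N\Big\}<\infty.$$
We first show that $Y\le C$.

The sum of $1/k$ over $j$ distinct integers larger than $K>0$ is at most $2\sqrt{j/K}$. Also $\lambda_k\le C\alpha_k/k$ for $k>k_0$. Hence, for $1\le M\le M_0$, with the sums restricted to $k_0<k<N$,
$$
\sum_{\substack{k>N/M\\ \alpha_k<M}}\lambda_k
\le C\int_0^M\sum_{\substack{k>N/M\\ \alpha_k\ge u}}\frac1k\,du
\le C\int_0^M\sqrt{\frac{YM}u}\,du\le CM\sqrt Y. \tag{9}
$$
Apply (8) with $r=1/M$ and $\tau=1/100$. The logarithmic terms are at most $C\log N$, and the indices $k\le N/M$ contribute at most $N/M$. Since $M\le\sqrt N$,
$$\mathcal N_N(M)\le C\big(N/M+M\sqrt Y+\log N\big)\le C\sqrt Y\,N/M.$$
For $M<1$ the final bound is trivial. Thus $Y\le C\sqrt Y$, and so $Y\le C$.

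Now apply (8) with $r=r_0$ and $\tau=\sqrt{M_0r_0}/100$. At most $CN/M_0$ indices have $k\le N/M_0$ or $\alpha_k\ge M_0$, and each contributes at most $\tau$ to the sum. By (9), the other indices contribute at most $CM_0$ in total. Therefore
$$\log\frac1{\mathcal E_N}\le C\Big(M_0+N\sqrt{r_0/M_0}+\log(2+N^2r_0)\Big).$$
Finally, $M_0\le(N^2r_0)^{1/3}$ and $N\sqrt{r_0/M_0}=\max\{(N^2r_0)^{1/3},Nr_0\}$. $\square$

Rules that cap the weights, or that control the intermediate errors, obey stronger bounds.

**Theorem 3.** *Fix $B\ge1$. On the instance $(f_N,x_0)$, the following hold for weights in $[0,1]$, with a constant $C$ that also depends on $B$.*

1. *If $\lambda_k\le B/k$ for all $k\le N$, then $\log(1/\mathcal E_N)\le C\big(\log(2+N^2/\kappa)+N/\kappa\big)$.*
2. *If $N\le\kappa$ and $\mathcal E_n\le\kappa^B$ for all $n\le N$, then $\log(1/\mathcal E_N)\le C\log^2(2+N^2/\kappa)$.*

*Proof.* The reductions in the proof of Theorem 2 apply, after increasing $B$ by one. Let $\ell=\log(2+N^2r_0)\ge1$.

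For the first claim, use (8) with $r=r_0$ and $\tau=\min(Nr_0,1)/100$. Then $\sum_{k\le N}\min(B/k,\tau)\le C\ell$ and $Nr_0/\tau\le100(1+Nr_0)$.

For the second claim, note that $Nr_0\le R$. For a small constant $c_1\le1$, put
$$\tau=c_1Nr_0/\ell,\qquad\Sigma=\sum_{k\le N}\min(\lambda_k,\tau).$$
By (8) with $r=r_0$, it suffices to prove $\Sigma\le C\ell^2$. The constants in the following estimates do not depend on $c_1$.

Let $k_0<n\le N$ and $1\le M\le1/r_0$. Apply (8) at time $n$, with $r=1/M$ and a threshold $\tau'\le1/100$. Since $\log\mathcal E_n\le2B\log N$,
$$\mathcal N_n(M)\le C\Big(\big(1+\tfrac{\tau'}\tau\big)\Sigma+\frac n{M\tau'}+\log N\Big).$$
Optimizing over $\tau'$ gives
$$\mathcal N_n(M)\le C\Big(\Sigma+\log N+\frac nM+\sqrt{\frac{n\Sigma}{M\tau}}\Big). \tag{10}$$

Suppose $1/\tau\le n\le N$. For small $c_1$ we have $n>2k_0$ and $\tau n\le c_1R^2/r_0\le1/r_0$. Using (10) for $M\ge1$, and $\mathcal N_n(M)\le n$ otherwise,
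$$\sum_{n/2<k\le n}\min(\lambda_k,\tau)\le1+\frac Cn\int_0^{\tau n}\mathcal N_n(M)\,dM\le C\big(\ell+\tau\Sigma+\sqrt\Sigma\big).$$
Here we used $\log(\tau N)\le\ell$, which also gives $\tau\log N\le\ell+1$.

At most $C\ell$ such blocks cover the indices from $1/\tau$ to $N$, and the smaller indices contribute at most $1$. Thus
$$\Sigma\le C\big(\ell^2+\tau\ell\,\Sigma+\ell\sqrt\Sigma\big).$$
Since $\tau\ell\le c_1R$, the middle term is absorbed when $c_1$ is small. This gives $\Sigma\le C\ell^2$. $\square$

**Example 1.** Algorithm 1 of [7] enforces $\lambda_k\le\beta^{\max}/k$. Since $\log(2+N^2/\kappa)\le\log(2+\kappa)+2N/\kappa$, the first claim gives $\mathcal E_N\ge\kappa^{-C}e^{-CN/\kappa}$. For $\epsilon\le\kappa^{-2C}$, the heuristic therefore needs $\Omega(\kappa\log(1/\epsilon))$ iterations in the worst case. This is the order attained by gradient descent.

**Example 2.** Suppose a rule guarantees $f(\tilde x^{(k)})-f^\star=O(L\|x_0-x^\star\|^2/k^2)$ at every iteration. Then $\mathcal E_n=O(\kappa)$ for all $n$, so the second claim applies. For small $\epsilon$, the rule needs at least $\min\{\kappa,\sqrt\kappa\,e^{c\sqrt{\log(1/\epsilon)}}\}$ iterations in the worst case, where $c$ also depends on the constant in the guarantee.

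## 5 An optimal averaging scheme

We now show that Theorem 2 is sharp. The weights first increase linearly and are then switched off:
$$\lambda_{k+1}=\begin{cases}\sigma k\delta&\text{if }k<K,\\0&\text{otherwise.}\end{cases} \tag{11}$$
We take $K=\lfloor\frac14(N/\delta)^{1/3}\rfloor$ if $\delta^{-1/2}\le N\le\delta^{-2}$, and $K=0$ otherwise. All weights then lie in $[0,1/4]$. The analysis uses a norm modeled on the sum of the Lyapunov function and the rescaled energy function of [7].

**Theorem 4.** *For every $f\in\mathcal Q_\kappa$ and every $x_0\ne x^\star$, the weights (11) give*
$$\mathcal E_N\le C\exp\Big(-c\big((N^2/\kappa)^{1/3}+N/\kappa\big)\Big).$$

*Proof.* If $N\notin[\delta^{-1/2},\delta^{-2}]$, the method is gradient descent, and $\mathcal E_N\le e^{-2N\delta}$. This suffices, since then $(N^2\delta)^{1/3}\le\max(1,N\delta)$.

Otherwise, fix $\theta\in[\delta,q]$ and put $p=\theta/\delta\ge1$. For $U=(x,z)$ and $v=z-x$, define
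$$\|U\|^2=z^2+v^2+2px^2,\qquad W=v^2+px^2.$$
Then $W\le\|U\|^2\le4W$. For $k<K$, write $\lambda=\lambda_{k+1}$. One step of (1) is
$$U^+=U+\lambda V-(1-\lambda+\lambda\sigma k)\,\theta\,(x,0),\qquad V=(v,-px).$$
In the inner product of this norm, direct computation gives
$$U\cdot V=-W,\qquad\|V\|^2\le4pW,\qquad\|(x,0)\|\le2\|U\|.$$
Hence $\|U+\lambda V\|^2\le(1-\lambda/2+4\lambda^2p)\|U\|^2$. Since $\lambda^2p=\lambda\sigma k\theta$ and $\lambda\sigma k\le K^2\delta$,
$$\|U^+\|\le\exp\big(-\lambda/4+(2+4K^2\delta)\theta\big)\|U\|.$$

Initially $\|U\|^2=1+2p\le3p$, and at all times $2px^2\le\|U\|^2$. Each of the last $N-K$ steps multiplies $x$ by $1-\theta$. Therefore
$$P_N(-\theta)^2\le\frac32\exp\Big(-\frac{\sigma\delta K(K-1)}4+2(3K+4K^3\delta-N)\theta\Big).$$
We have $K\le N/4$ and $4K^3\delta\le N/16$, so the coefficient of $\theta$ is negative. Moreover $\delta K(K-1)\ge c(N^2\delta)^{1/3}-C$, and $N\delta\le(N^2\delta)^{1/3}$ in this range of $N$. The claim follows from $\mathcal E_N\le\max_{\theta\in[\delta,q]}P_N(-\theta)^2$. $\square$

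Solving the bounds of Theorems 2 and 4 for $N$ gives the complexity of optimal averaging.

**Corollary 1.** *Let $N^\star(\kappa,\epsilon)$ be the least $N$ such that, for every $f\in\mathcal Q_\kappa$ and every $x_0\ne x^\star$, some weights in $[0,1]$ give $\mathcal E_N\le\epsilon$. There is $\epsilon_0>0$ such that, for all $\kappa\ge2$ and $0<\epsilon\le\epsilon_0$,*
$$N^\star(\kappa,\epsilon)=\Theta\Big(\min\big\{\sqrt\kappa\,\log^{3/2}(1/\epsilon),\ \kappa\log(1/\epsilon)\big\}\Big).$$
*Both $\epsilon_0$ and the implied constants depend only on $\sigma$ and $q$.*

## 6 Conclusion

We determined the best rate that the averaging weights of (1) can deliver on strongly convex quadratics. Even with full knowledge of the objective, they fall short of the restarting bound by a factor of order $\min\{\sqrt{\log(1/\epsilon)},\sqrt\kappa\}$. Matching that bound requires changing some other part of the method, such as the rate at which the dual variable accumulates gradients. The optimal rate also has a price: for $N=\lfloor\kappa\rfloor$, Theorem 3 shows that any weights attaining it on the hard instance pass through errors that are superpolynomial in $\kappa$.

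The lower bounds apply to every function class that contains $\mathcal Q_\kappa$, but the matching upper bound is proved only for quadratics. We leave open the optimal rate on all smooth strongly convex functions, and whether the squared logarithm in Theorem 3 is attained. Our hard instance has dimension $N+1$, so it does not exclude larger gains in fixed low dimension, such as those observed in [7].
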